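\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\epsilon}
\newcommand{\rmd}{\mathrm{d}}

\title{Adaptive Incremental Mixture MCMC stops:\\ critical threshold and sharp number of components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Incremental Mixture MCMC (AIMM) is an independence sampler that adds a Gaussian component to its proposal at each proposed point whose importance weight exceeds a threshold. The mixture has been observed to settle down, but it was not known whether it must, or at what size. We answer both questions for components with a common covariance and comparable weights, assuming that the defensive distribution has heavier tails than the target. For every continuous target and every threshold $1+\eps$, AIMM with sufficiently narrow components stops adapting, and the final chain has spectral gap at least $1/(1+\eps)$. For smooth targets in any fixed dimension $d$ and a suitable bandwidth, it creates $\eps^{-1+o(1)}$ components, and for equal weights we prove a matching lower bound. A kernel density proposal built from exact draws needs about $\eps^{-2-d/2}$ components. The threshold rule therefore removes both the smoothing bias and the square-root error of kernel estimation, without fitting anything. Finally, at a fixed bandwidth and when increments are made rare, we identify the limiting proposal and the exact critical threshold through an obstacle problem.\\
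\textbf{keywords}: Adaptive MCMC, Independence sampler, Importance weight, Greedy approximation, Equilibrium measure.
\end{abstract}

\section{Introduction}

The efficiency of an independence Metropolis--Hastings sampler with target $\pi$ and proposal $Q$ is governed by the largest importance weight $\sup\pi/Q$, whose reciprocal is the spectral gap \citep{liu,mt}. A proposal that keeps this number close to one is seldom available in advance. Adaptive methods try to build it during the run, usually by refitting a parametric family \citep{gk,brofos} or, in importance sampling, by smoothing past draws \citep{dp}. The theory of adaptive MCMC is mainly concerned with showing that adaptation preserves convergence \citep{rr,lv,br,chotard}. It typically takes the mixing properties of the kernels as hypotheses, and says little about how good the learned kernel will be.

\citet{aimm}, building on the importance sampler of \citet{rb}, proposed a scheme that fits nothing. Their algorithm, AIMM, adds a Gaussian component centred at the proposed point whenever the importance weight there exceeds a threshold $\Wb$. They motivate this rule by the bounds of \citet{lb} for greedy mixture approximation. They report that the number of components levels off in simulations and that performance depends strongly on $\Wb$. Their ergodicity theorem, however, imposes a cap on the number of components, and they give no bound on the quality of the proposal. Three questions remain. Does the mixture stop growing by itself? How many components does a given threshold cost? Which thresholds can be reached with components of a given shape?

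In this paper we answer these questions for components with a common covariance and weights of comparable size. Our main result is that, for a smooth target on $\R^d$ and a suitable bandwidth, AIMM with threshold $1+\eps$ stops with high probability after
\[
M=\eps^{-1+o(1)}
\]
increments. It then has $\pi/Q\le1+\eps$ everywhere. The exponent does not depend on $d$, and for equal weights we show that it cannot be lowered.

This is much faster than the form of the proposal suggests. AIMM looks like a kernel density estimator with bandwidth $h$, which has a bias of order $h^2$ and fluctuations of order $(Mh^d)^{-1/2}$. Such an estimator needs about $\eps^{-2-d/2}$ centres to reach accuracy $\eps$; see \citet{dg} for the lower bound when $d=1$. AIMM avoids both errors. Its centres approximate the \emph{deconvolution} of $\pi$ by the Gaussian kernel, and they fill each other's gaps. The greedy algorithm of \citet{lb} solves an optimization problem for each component and attains Kullback--Leibler divergence $O(1/M)$ when the ratios of component densities are bounded. This gives $O(M^{-1/2})$ in total variation and no control of the largest weight. We obtain $M^{-1+o(1)}$ for $\log\sup\pi/Q$, which bounds both quantities. The largest weight has also been attacked by explicit envelopes on bounded domains \citep{achddou} and by numerical optimization of a mixture \citep{raff}. Those works do not analyse a threshold rule.

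Our starting point is an energy inequality of the kind used for the perceptron \citep{novikoff}, for kernel herding \citep{cws,bach} and for greedy point sequences \citep{ls,bs}. Errors of order nearly $1/M$ are also known for kernel coresets selected by discrepancy methods \citep{pt}. In herding and coreset constructions one approximates a smoothed distribution, using optimized points. Here we must dominate the unsmoothed target, in relative error and on an unbounded space, using the first random point that crosses a threshold. The new ingredients are a weighted energy and a pathwise inequality that controls the error caused by the weighting.

Section~\ref{sec:ex} explains the mechanism on a flat target, and Section~\ref{sec:alg} defines the sampler. The results are stated in Section~\ref{sec:main} and applied to examples in Section~\ref{sec:examples}. Section~\ref{sec:disc} discusses their limits. The appendices contain the proofs.

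\section{Introductory example}
\label{sec:ex}

\begin{example}
Let $\pi$ be uniform on the torus $[0,1]^d$ and let $\phi$ be a wrapped Gaussian density. Start from any centre $x_1$ and put $Q_m=m^{-1}\sum_{i\le m}\phi(\cdot-x_i)$. As long as this is possible, choose $x_{m+1}$ with $\pi(x_{m+1})/Q_m(x_{m+1})>1+\eps$.
\end{example}

The Fourier coefficients of $\phi$ are positive and the constant one equals $1$. Hence
\[
m^2\le\sum_{i,j\le m}\phi(x_i-x_j)=m\phi(0)+2\sum_{i=1}^{m-1}i\,Q_i(x_{i+1})\le m\phi(0)+\frac{m^2}{1+\eps}\,,
\]
and the process stops with $m\le\phi(0)(1+\eps)/\eps$. With independent uniform centres, the first nonconstant Fourier coefficient of $Q_m$ has order $m^{-1/2}$. The bound $\pi/Q_m\le1+\eps$ forces this coefficient below $\eps$, so order $\eps^{-2}$ centres would be needed.

For a nonconstant target, the energy must be weighted by $1/\pi$ in order to measure relative error. The weighting does not commute with convolution by $\phi$, and it creates a relative error of order $h$. A direct extension of the argument therefore needs $h\lesssim\eps$ and gives about $\eps^{-1-d}$ components. Our main task is to remove this loss.

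\section{Adaptive Incremental Mixture MCMC}
\label{sec:alg}

The target $\pi$ and the defensive distribution $Q_0$ are probability densities on $\R^d$. The following condition is assumed throughout.

\begin{condition}\label{cond}
\textbf{Tails.} The density $\pi$ is continuous, and $Q_0$ is continuous, positive and bounded. For some $b\in(0,1]$, the function $e^{|x|^b}\pi(x)/Q_0(x)$ is bounded.
\end{condition}

\subsection{Proposal kernel}
Let $\phi$ be the density of $\Nor(0,h^2\Id)$. Any other common covariance reduces to this one by a linear change of variables. After $m$ increments, with centres $x_i$ and weights $\beta_i$, set
\[
S_m=\sum_{i\le m}\beta_i\,,\qquad G_m=\sum_{i\le m}\beta_i\,\phi(\cdot-x_i)\,.
\]
For $m\ge1$ the proposal is
\[
Q_m=\omega_mQ_0+(1-\omega_m)\frac{G_m}{S_m}\,,\qquad \omega_m=\frac1{1+\kappa m}\,,
\]
where $\kappa>0$ is fixed. We write $W_m=\pi/Q_m$.

\subsection{Transition kernel and incremental process}
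Suppose that $M_n=m$ components are present at iteration $n$. The sampler draws $\tilde X\sim Q_m$ and moves from $X_n$ to $\tilde X$ with probability $1\wedge W_m(\tilde X)/W_m(X_n)$. If $\tilde X$ belongs to
\[
A_m=\{x:\ W_m(x)>\Wb\}\,,
\]
a component is added at $x_{m+1}=\tilde X$. The set $A_m$ is open. Thus either it is empty and adaptation has ended, or another increment occurs almost surely, with $x_{m+1}\sim Q_m(\,\cdot\mid A_m)$. The total number of components is
\[
M_\infty=\inf\{m:\ A_m=\emptyset\}\,.
\]

\subsection{Increment design}
We take $\beta_i=\beta(x_i)$ for a measurable function $\beta:\R^d\to[1,\Gamma]$. Up to normalization, this includes equal weights and the weights $\eta+\pi(x_i)^\gamma$ with $\eta>0$.

The trigger, the placement of the centres and the vanishing defensive weight are those of \citet{aimm}, and there is no cap on $M_n$. We depart from their algorithm in two ways. The covariance is fixed rather than estimated from a neighbourhood, and the weights are bounded below rather than equal to $\pi(x_i)^\gamma$.

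\section{Stopping of AIMM}
\label{sec:main}

\subsection{Notation}
We partition $\R^d$ into a grid of cubes of side $2h$, called cells. Convolution is denoted by $*$, and $B(x,r)$ is a closed Euclidean ball. The letters $c$ and $C$ stand for positive constants that may change from line to line.

\subsection{The sampler after stopping}
If $M_\infty<\infty$, the time $n_*$ at which $A_{M_n}$ first becomes empty is a stopping time. From then on the process is an ordinary independence sampler with weights at most $\Wb$. For $\Wb=1+\eps$, the standard bounds for such a sampler \citep{liu,mt} show that, given the past, the law of $X_{n_*+n}$ is within $\{\eps/(1+\eps)\}^n$ of $\pi$ in total variation. They also show that every $f\in L^2(\pi)$ has asymptotic variance at most $(1+2\eps)\mathrm{Var}_\pi f$. A bound on $M_\infty$ is thus a bound on the size of mixture that AIMM needs for nearly independent sampling.

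\subsection{Main results}

\subsubsection{Every threshold above one can be reached}

\begin{proposition}\label{prop:stop}
For every $\Wb>1$ there is $h_0>0$ such that, for each $h\le h_0$, the number $M_\infty$ is bounded by a deterministic constant.
\end{proposition}

Appendix~\ref{app:stop} proves this by extending the argument of Section~\ref{sec:ex}.

\subsubsection{The number of components}

The next theorem is our main estimate. It allows the bandwidth to be far larger than $\eps$.

\begin{theorem}\label{thm:upper}
There are constants $c_0,C_0>0$, depending only on $(d,\kappa,\Gamma)$, with the following property. Let $\Wb=1+\eps$ with $0<\eps\le1$, let $H\ge3$ be an integer, and put $\mathcal K=\{\pi>Q_0/(1+\kappa H)\}$. Suppose that a positive function $\nu$ and a number $N\ge1$ satisfy:
\begin{enumerate}[{\bf A}1.]
\item $\pi\le\phi*\nu$ and $\int\nu\le1+\eps/2$.
\item $\log\nu$ is $\ell$-Lipschitz, with $\ell h\le c_0(\log H)^{-8d-8}$.
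\item At most $N$ cells meet $\mathcal K$, and $h^d\nu\ge\eps/N$ on $\mathcal K$.
\end{enumerate}
Then
\[
\E\left[(M_\infty\wedge H)^2\right]\le C_0\,(N/\eps)^2\,.
\]
\end{theorem}

The proof occupies Appendix~\ref{app:upper}. The function $\nu$ is an approximate deconvolution of $\pi$. Neither $\nu$ nor the horizon $H$ is used by the algorithm.

\begin{remark}
The proof applies to any rule that chooses $x_{m+1}\in A_m$ and makes $W_m(x_{m+1})$ stochastically at least as large as it is under $Q_m(\,\cdot\mid A_m)$. One such rule takes the point of largest weight in a fresh batch of proposals, in the manner of \citet{rb}.
\end{remark}

\begin{remark}\label{rem:time}
The last increments may be slow to arrive, but little target mass is uncovered during the wait. Under the same assumptions, for $1\le m\le H$,
\[
\E\sum_{n\ge0}\pi(A_{M_n})\mathbf 1\{M_n<m\}\le Cm\,(N+\log m)\,,
\]
where $C$ also depends on $\sup\pi/Q_0$. This is proved at the end of Appendix~\ref{app:upper}.
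\end{remark}

The factor $1/\eps$ is necessary, up to $\eps^{o(1)}$.

\begin{theorem}\label{thm:lower}
Suppose that:
\begin{enumerate}[{\bf B}1.]
\item The weights are equal, $\beta\equiv1$.
\item For some $c>0$, $Q_0(x+z)+Q_0(x-z)\ge cQ_0(x)$ for all $x$ and all $|z|\le1$.
\end{enumerate}
Let $\Wb=1+\eps$. For every $\delta>0$, we have $\Prob(M_\infty\le\eps^{-1+\delta})\to0$ as $\eps$ and $h$ tend to zero, at any relative speed.
\end{theorem}

Assumption \textbf{B}2 holds for Gaussian, Laplace and Student densities. The theorem is proved in Appendix~\ref{app:lower}.

Call $\pi$ \emph{$s$-smooth} if it is positive, $\log\pi$ is $s$ times continuously differentiable, and the derivatives of $\log\pi$ of orders $1$ to $s$ grow at most polynomially.

\begin{corollary}\label{cor}
Let $\Wb=1+\eps$ and $\eps\to0$.
\begin{enumerate}[(i)]
\item Let $\pi$ be $s$-smooth for an even $s\ge2$, and let $h=\eps^a$ with $a>1/s$. Then $M_\infty\le\eps^{-1-ad}\log^C(1/\eps)$ with probability tending to one.
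\item Let $\pi$ be a finite mixture of nondegenerate Gaussians, and let $h=\log^{-a}(1/\eps)$ with $a>8d+8+2/b$. Then $M_\infty\le\eps^{-1}\log^C(1/\eps)$ with probability tending to one.
\item Let $\pi$ be $s$-smooth for every $s$, and assume \textbf{B}1--\textbf{B}2. Then there is a choice $h=h(\eps)$ for which
\[
\frac{\log M_\infty}{\log(1/\eps)}\longrightarrow1\quad\text{in probability.}
\]
\end{enumerate}
\end{corollary}

Appendix~\ref{app:cor} constructs the required functions $\nu$.

\subsubsection{The critical threshold at a fixed bandwidth}

We now fix any $h>0$. In their fast variant, \citet{aimm} initially tie the threshold to a high quantile of the current weights, so that increments are rare. We study the following version of this idea. Fix positive numbers $\alpha_m\to0$. The \emph{rarefied rule} increments at $\tilde X$ when
\[
W_m(\tilde X)>\Wb\qquad\text{and}\qquad Q_m\{x:\ W_m(x)>W_m(\tilde X)\}\le\alpha_m\,.
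\]
The probability of this event is at least $\alpha_m\wedge Q_m(A_m)$. As before, adaptation therefore ends only when $A_m$ is empty.

\begin{theorem}\label{thm:cap}
There is a unique finite positive measure $\sigma$ such that
\begin{equation}\label{eq:obstacle}
\phi*\sigma\ge\pi\ \text{ on }\R^d\,,\qquad \phi*\sigma=\pi\ \text{ on the support of }\sigma\,.
\end{equation}
Put $W_c=\sigma(\R^d)$. Under the rarefied rule with any $\Wb>0$:
\begin{enumerate}[(i)]
\item On every run with $M_\infty=\infty$, $Q_m$ converges in total variation to $(\phi*\sigma)/W_c$. The largest importance weight of this limit is $W_c$.
\item If $\Wb>W_c$, then $M_\infty$ is bounded by a deterministic constant.
\item If $\Wb<W_c$, there is a deterministic $m_0$ such that a run that creates $m_0$ components almost surely creates infinitely many.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:cap} for the proof. The measure $\sigma$ solves the Gauss variational problem of potential theory, and its existence follows classical lines. Part (i) is an analogue of the convergence of greedy energy points to an equilibrium measure \citep{ls}.

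\begin{remark}
The limit does not depend on $Q_0$, $\kappa$, $\beta$ or $\Wb$. Integrating \eqref{eq:obstacle} shows that $W_c\ge1$, with equality exactly when $\pi$ is a location mixture of $\phi$. In that case a run that keeps incrementing recovers $\pi$ exactly, although the bandwidth never shrinks.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Multimodal target distribution}
The introductory target of \citet{aimm} is a mixture of three distant Gaussians, and its defensive distribution is a wider Gaussian. Condition~\ref{cond} holds. By Corollary~\ref{cor}(ii), $\eps^{-1}\log^C(1/\eps)$ components suffice. By Theorem~\ref{thm:cap}, $W_c=1$ whenever $h^2$ is at most the smallest of the three variances.

\subsection{Banana-shaped target distribution}
The logarithm of the banana-shaped density is a polynomial bounded above by $C-c|x|$. With a Student defensive distribution and equal weights, Corollary~\ref{cor}(iii) applies in every dimension.

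For $d=2$ and $\log\Wb=2,\,1.5,\,1,\,0.75,\,0.5,\,0.25$, \citet{aimm} report $21$, $39$, $79$, $149$, $317$ and $1162$ components. The products $M(\Wb-1)$ are $134$, $136$, $136$, $166$, $206$ and $330$. These runs use a different increment design and moderate thresholds, so the comparison is only suggestive.

\subsection{Product distributions}
For $\pi=\Nor(0,v^2\Id)$ with $v\le h$, the measure $\sigma=(h/v)^d\delta_0$ solves \eqref{eq:obstacle}, so $W_c=(h/v)^d$. More generally, a product of solutions of \eqref{eq:obstacle} is a solution for the product target. Therefore
\[
W_c(\pi_1^{\otimes d})=W_c(\pi_1)^d\,.
\]
Unless $\pi_1$ is a location mixture at the chosen bandwidth, the default $\Wb=d$ suggested by \citet{aimm} is subcritical for all large $d$.

\section{Discussion}
\label{sec:disc}

AIMM places a component by comparing one importance weight with a threshold. We have shown that this feedback is enough to end the adaptation with a spectral gap as close to one as desired. It also performs a deconvolution and reduces the error nearly in inverse proportion to the number of components.

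The results have limits. The constants and logarithmic powers grow with $d$, so the dimension-free exponent is not a guarantee in high dimensions. Theorem~\ref{thm:lower} concerns AIMM, and mixtures with optimized locations and weights can be much smaller. The threshold refers to the normalized target, so choosing $\Wb=1+\eps$ requires the normalizing constant to a relative accuracy of order $\eps$. Theorem~\ref{thm:cap}(i) needs no such accuracy, since it holds for every positive threshold.

We have not treated the neighbourhood covariance rule, or weights $\pi^\gamma$ without a positive floor. We also do not know the critical threshold at a fixed bandwidth when increments are not rarefied. Proposition~\ref{prop:stop} shows only that it tends to one as $h\to0$.

\appendix

\section{Proof of Proposition \ref{prop:stop}}
\label{app:stop}

We first record three facts that are used throughout. They hold for any sequence of centres with $x_{m+1}\in A_m$. Since $m\le S_m\le\Gamma m$, the definition of $Q_m$ gives
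\begin{equation}\label{eq:sandwich}
G_m\le(S_m+\Gamma/\kappa)\,Q_m\,,\qquad S_mQ_m\le G_m+(\Gamma/\kappa)\,Q_0\,.
\end{equation}
Next, the first $m$ centres lie in $\{\pi>\Wb Q_0/(1+\kappa m)\}$. By Condition~\ref{cond},
\begin{equation}\label{eq:radius}
\max_{i\le m}|x_i|=O\big((\log m)^{1/b}\big)\,.
\end{equation}
Finally, $\phi(x-y)\ge ch^{-d}$ when $x$ and $y$ lie in the same cell $I$. Applying the first inequality of \eqref{eq:sandwich} at the last centre placed in $I$ yields
\begin{equation}\label{eq:pack}
\#\{i\le m:\ x_i\in I\}\le1+Cm\,h^d\sup_I\pi\big/\Wb\,.
\end{equation}

Write $\Wb=1+\eps$. As $\ell\to\infty$, the integrable functions $\sup_y\pi(y)e^{-\ell|x-y|}$ decrease to $\pi$. Take $\ell\ge d+1$ large, add a small multiple of $(1+|x|)^{-d-1}$ and normalize. This produces a probability density $g$ such that $\log g$ is $\ell$-Lipschitz,
\[
\pi\le(1+\eps/2)\,g\qquad\text{and}\qquad g(x)\ge c(1+|x|)^{-d-1}\,.
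\]

Put $\chi=\ell h\sqrt d$, and let $\phi'$ be the centred Gaussian density with covariance $h^2(1+\chi/d)^{-1}\Id$. Completing the square gives $\phi'(z)e^{\ell|z|/2}\le e^{\chi}\phi(z)$. Let $\psi'$ be the Gaussian density with $\psi'*\psi'=\phi'$, and set
\[
F=\sum_{i\le m}\beta_i\,g(x_i)^{-1/2}\,\psi'(\cdot-x_i)\,.
\]
By Jensen's inequality, $\int F\sqrt g\ge e^{-\chi/2}S_m$. The Cauchy--Schwarz inequality then gives
\[
e^{-\chi}S_m^2\le\int F^2=\sum_{i,j\le m}\frac{\beta_i\beta_j\phi'(x_i-x_j)}{\sqrt{g(x_i)g(x_j)}}
\le e^{\chi}\sum_{i\le m}\beta_i\,\frac{2G_{i-1}(x_i)+\beta_i\phi(0)}{g(x_i)}\,.
\]
Using \eqref{eq:sandwich} at $x_i\in A_{i-1}$, then \eqref{eq:radius} and $2\sum_i\beta_iS_{i-1}\le S_m^2$, we obtain
\[
\left(e^{-2\chi}-\frac{1+\eps/2}{1+\eps}\right)S_m^2\le O\big(m(\log m)^{(d+1)/b}\big)\,.
\]
For small $h$ the coefficient on the left is positive. Since $S_m\ge m$, this bounds $m$. \qed

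\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

We compare $G_m$ with a growing multiple of $\phi*\nu$ and follow a weighted energy of the difference. Lemmas~\ref{lem:local} and~\ref{lem:comm} show that the error caused by the weighting is a small multiple of the local discrepancy. Lemma~\ref{lem:chase} bounds the local discrepancies seen by the new centres in terms of the total discrepancy. Lemma~\ref{lem:mass} shows that the total discrepancy is paid for by the decrease of the energy.

\subsection{Set-up}
In this appendix, constants depend only on $(d,\kappa,\Gamma)$. We may assume $N/\eps\le H$, since otherwise there is nothing to prove. Rescale space so that $h=1$. Then $\log\nu$ is $\lambda$-Lipschitz, where $\lambda$ is the original value of $\ell h$, and $\nu\ge\eps/N$ on $\mathcal K$. Put
\[
J=\lceil2\log H\rceil\,,\qquad\theta=J^3\sqrt\lambda\,.
\]
By \textbf{A}2, we can make $\theta J^{4d+1}$ as small as we wish through the choice of $c_0$. Assume from now on that it is at most $1$.

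Let $p=\phi*\nu$. Then $p\ge\pi$, $\log p$ is $\lambda$-Lipschitz and $p/\nu=1+O(\lambda)$. For a cell $I$, let $p_I$ be the value of $p$ at its centre, and write $\|f\|_I=\sup_I|f|$. We have $p\asymp p_I$ on $I$ and $\sum_Ip_I\le C$.

For $m\le H\wedge M_\infty$, define
\[
t_m=\frac{S_m}{\Wb}\,,\qquad e_m=\sum_{i\le m}\beta_i\delta_{x_i}-t_m\nu\,,\qquad u_m=\phi*e_m=G_m-t_mp\,.
\]
Let $I_m$ be the cell containing $x_{m+1}$. The first $H$ centres lie in $\mathcal K$, so \eqref{eq:pack} and \textbf{A}3 give
\begin{equation}\label{eq:diag}
\sum_{m<n}\frac1{p_{I_m}}\le C\left(Nn+N^2/\eps\right)\,,\qquad n\le H\wedge M_\infty\,.
\end{equation}
Every cell containing a centre has $p_I\ge c/H$. Hence $|e_m|(I)\le CH^2p_I$ for all cells. The function $u_m$ extends to an entire function, and this bound implies
\begin{equation}\label{eq:growth}
|u_m(x+z)|\le CH^2p(x)\exp\left(|\mathrm{Re}\,z|+|\mathrm{Im}\,z|^2/2\right)\,,\qquad x\in\R^d,\ z\in\mathbb C^d\,.
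\end{equation}

\subsection{Local regularity and the weighted energy}

\begin{lemma}\label{lem:local}
For every cell $I$, every $x\in I$ and every $z\in\mathbb C^d$ with $|z|\le J^{-2}$,
\[
\|u_m\|_I\le CJ^{2d}\int_I|u_m|+Cp_I\,,\qquad
|u_m(x+z)-u_m(x)|\le CJ^2|z|\,\|u_m\|_I+Cp_I\,.
\]
\end{lemma}

\begin{proof}
Translate so that $I=[-1,1]^d$. Let $P$ be the part of the Taylor series of $u_m$ at $0$ with degree at most $J$ in each variable. Apply Cauchy's estimates and \eqref{eq:growth} on the polydisc of radius $8$. On the polydisc of radius $2$ this gives
\[
|u_m-P|\le CH^24^{-J}p_I\le CJ^{-2d}p_I\,.
\]
A.~A. Markov's inequality states that $\sup|q'|\le J^2\sup|q|$ on $[-1,1]$ for polynomials $q$ of degree at most $J$. It implies $\sup|q|\le2J^2\int_{-1}^1|q|$. Applied in each variable, these two inequalities give
\[
\|P\|_I\le(2J^2)^d\int_I|P|\,,\qquad \|\partial^\alpha P\|_I\le J^{2|\alpha|}\|P\|_I\,.
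\]
Taylor's formula now yields $|P(x+z)-P(x)|\le(e^{\sqrt dJ^2|z|}-1)\|P\|_I$. Both claims follow on replacing $P$ by $u_m$.
\end{proof}

Put $R=\lambda^{-1/2}\ge1$. Let $\psi$ be the density of $\Nor(0,\Id/2)$, and let $w_0$ be the convolution of $1/\nu$ with $\Nor(0,(R^2-1/4)\Id)$. Since $\lambda R\le1$, we have $w_0\asymp1/p$. For a signed measure $e$, define
\[
\En(e)=\int(\psi*e)^2\,w_0\,,\qquad Te=\psi*\{w_0\,(\psi*e)\}\,.
\]
Then $\En(e+e')=\En(e)+2\int Te\,\rmd e'+\En(e')$. Also $\En(\delta_x)\le C/p(x)$ and $\En(\nu)\le C$. Write $\En_m=\En(e_m)$. Since $u_m=\psi*(\psi*e_m)$, Jensen's inequality gives
\begin{equation}\label{eq:L2}
\int u_m^2/p\le C\En_m\,.
\end{equation}

\begin{lemma}\label{lem:comm}
For every cell $I$ and every $x\in I$,
\[
|p(x)\,Te_m(x)-u_m(x)|\le C\theta\,\|u_m\|_I+Cp_I\,.
\]
\end{lemma}

\begin{proof}
Multiplying the two Gaussian kernels in the definition of $T$ shows that
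\[
Te_m(x)=\int\phi(y-x)\,w\Big(\frac{x+y}2\Big)\,e_m(\rmd y)\,,
\]
where $w$ is the convolution of $1/\nu$ with $\Nor(0,R^2\Id)$. Let $\xi,\xi'$ be independent standard Gaussian vectors and put $\zeta=(\xi+i\xi')/(2R)$. In this proof expectations are over $(\xi,\xi')$ only, and the dot product is bilinear. For $s\in\R^d$,
\[
w(x+s/2)=\E\left[\frac{e^{\xi\cdot s/(2R)-|s|^2/(8R^2)}}{\nu(x+R\xi)}\right]=\E\left[\frac{e^{\zeta\cdot s}}{\nu(x+R\xi)}\right].
\]
Since $\phi(s)e^{\zeta\cdot s}=\phi(s-\zeta)e^{\zeta\cdot\zeta/2}$, we obtain
\begin{equation}\label{eq:shift}
p(x)\,Te_m(x)=\E\left[\frac{p(x)\,e^{\zeta\cdot\zeta/2}}{\nu(x+R\xi)}\;u_m(x+\zeta)\right].
\end{equation}

On the event $\{|\xi|+|\xi'|\le J\}$ we have $|\zeta|\le J\sqrt\lambda\le J^{-2}$, and the fraction in \eqref{eq:shift} is $1+O(J\sqrt\lambda)$. By Lemma~\ref{lem:local}, the integrand there equals $u_m(x)+O(\theta\|u_m\|_I+p_I)$.

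By \eqref{eq:growth}, both the integrand and $u_m(x)$ are always bounded in modulus by $CH^2p_I\exp(|\xi|^2/8+2|\xi|)$. By the Cauchy--Schwarz inequality, the complementary event contributes at most $CH^2e^{-cJ^2}p_I\le Cp_I$.
\end{proof}

\subsection{The discrepancy seen by the new centres}

New centres could fall mostly in cells where $|u_m|$ is unusually large. The next lemma limits this effect on every run. A large deficit takes many steps to build up, and a large excess takes many steps to disappear. In either case, only a limited number of centres can enter the cell while its discrepancy stays at the same order of magnitude.

\begin{lemma}\label{lem:chase}
For every $n\le H\wedge M_\infty$,
\[
\sum_{m<n}\frac{\|u_m\|_{I_m}}{p_{I_m}}\le CJ^{4d}\left(\sum_{m<n}\int|u_m|+\En_n+Nn+\frac{N^2}\eps\right).
\]
\end{lemma}

\begin{proof}
Fix a cell $I$. Put $U_m=\|u_m\|_I$ and $\mathcal T=\{m<n:\ I_m=I\}$. Each increment adds $\beta_{m+1}\{\phi(\cdot-x_{m+1})-p/\Wb\}$ to $u_m$. Hence there are constants $c_1,C_1$ such that, on $I$ and for $0\le m\le m'\le n$,
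\begin{equation}\label{eq:onesided}
u_{m'}-u_m\ge c_1\,\#\big(\mathcal T\cap[m,m')\big)-C_1p_I\,(m'-m)\,.
\end{equation}

For $V\in\{1,2,4,\dots\}$, let $\mathcal T_V=\{m\in\mathcal T:\ V\le U_m<2V\}$. Cut the time axis into blocks $[jL,(j+1)L)$ of length $L=V/(2C_1p_I)$. Applying \eqref{eq:onesided} to the first and last elements of $\mathcal T_V$ in a block shows that the block contains at most $1+5V/c_1\le CV$ elements of $\mathcal T_V$.

We next count the blocks that meet $\mathcal T_V$. Choose one $m\in\mathcal T_V$ in each of them. At least one of the following cases holds.
\begin{itemize}
\item $\inf_Iu_m\le-V$. Since $u_0=0$, inequality \eqref{eq:onesided} forces $m\ge2L$. It also gives $U_k\ge V/2$ for all integers $k\in[m-L,m]$.
\item $\sup_Iu_m\ge V$. Then \eqref{eq:onesided} gives $U_k\ge V/2$ for all integers $k\in[m,(m+L)\wedge n]$.
\end{itemize}
At most two blocks fall in the second case with $m+L\ge n$, and they can occur only if $U_n\ge V/2$. Every other block supplies at least $L$ integers $k\in[0,n)$ with $U_k\ge V/2$. Each integer is supplied by at most three blocks. The number of blocks is therefore at most
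\[
\frac3L\,\#\{k<n:\ U_k\ge V/2\}+2\cdot\mathbf 1\{U_n\ge V/2\}\,.
\]
Each block contributes at most $CV^2$ to $\sum_{m\in\mathcal T_V}U_m$, and $V^2/L=2C_1p_IV$. Summing over $V$ and adding the indices with $U_m<1$, we find
\[
\sum_{m\in\mathcal T}U_m\le Cp_I\sum_{k<n}U_k+CU_n^2+\#\mathcal T\,.
\]
Divide by $p_I$ and sum over the cells. By Lemma~\ref{lem:local} and \eqref{eq:L2},
\[
\sum_I\|u_k\|_I\le CJ^{2d}\int|u_k|+C\,,\qquad \sum_I\frac{\|u_n\|_I^2}{p_I}\le CJ^{4d}\En_n+C\,.
\]
The remaining term is bounded by \eqref{eq:diag}.
\end{proof}

\subsection{The total discrepancy}

On $A_m$, define the relative shortfall $\rho_m=1-\Wb/W_m\in(0,1)$. There $\Wb Q_m=(1-\rho_m)\pi\le(1-\rho_m)p$, so \eqref{eq:sandwich} gives
\begin{equation}\label{eq:short}
u_m/p\le C-t_m\rho_m\qquad\text{on }A_m\,.
\end{equation}
For $m<H\wedge M_\infty$, let $D_m=t_m\,\E[\rho_m(x_{m+1})\mid x_1,\dots,x_m]$. Since $Q_m(A_m)\le1$,
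\begin{equation}\label{eq:random}
D_m\ge t_m\int_{A_m}\rho_mQ_m\,.
\end{equation}
This is the only place where the law of the new centre is used.

\begin{lemma}\label{lem:mass}
For $1\le m<H\wedge M_\infty$,
\[
\int u_m\ge\frac{m\eps}4\,,\qquad \int|u_m|\le C\left(m\eps+1+D_m+\frac{\En_m}m\right).
\]
\end{lemma}

\begin{proof}
We have $\int u_m=S_m(1-\int p/\Wb)$ and $1\le\int p\le1+\eps/2$. Hence $m\eps/4\le\int u_m\le\Gamma m\eps$. It remains to bound the integral of the negative part $u_m^-$. By \eqref{eq:sandwich},
\[
-u_m\le t_m(p-\pi)+t_m(\pi-\Wb Q_m)+CQ_0\,,
\]
so that $\int u_m^-\le Cm\eps+C+t_m\int_{A_m}\pi\rho_m$. On $A_m$ we have $\pi\rho_m=\Wb Q_m\rho_m+\pi\rho_m^2$. By \eqref{eq:random}, the first term contributes at most $2D_m$. By \eqref{eq:short}, \eqref{eq:L2} and $t_m\ge m/2$, the second contributes
\[
t_m\int_{A_m}\pi\rho_m^2\le\frac1{t_m}\int p\left(\frac{|u_m|}p+C\right)^2\le C\,\frac{\En_m+1}m\,.\qedhere
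\]
\end{proof}

\subsection{Conclusion}

Since $e_{m+1}=e_m+\beta_{m+1}(\delta_{x_{m+1}}-\nu/\Wb)$ and $p$ is bounded by a constant,
\[
\En_{m+1}-\En_m\le2\beta_{m+1}\left(Te_m(x_{m+1})-\frac1{\Wb}\int\nu\,Te_m\right)+\frac C{p_{I_m}}\,.
\]
By Lemma~\ref{lem:comm} and \eqref{eq:short},
\[
Te_m(x_{m+1})\le-t_m\rho_m(x_{m+1})+C\theta\,\frac{\|u_m\|_{I_m}}{p_{I_m}}+C\,.
\]
By Lemmas~\ref{lem:local}, \ref{lem:comm} and~\ref{lem:mass}, together with $\nu/p=1+O(\lambda)$,
\[
\int\nu\,Te_m\ge\frac{m\eps}4-C\theta J^{2d}\int|u_m|-C\,.
\]
Since $1\le2\beta_{m+1}/\Wb\le2\Gamma$, these bounds combine to give
\begin{multline}\label{eq:step}
\En_{m+1}-\En_m\le-2t_m\rho_m(x_{m+1})-\frac{m\eps}4\\
+C\theta\,\frac{\|u_m\|_{I_m}}{p_{I_m}}+C\theta J^{2d}\int|u_m|+\frac C{p_{I_m}}\,.
\end{multline}

Let $\bar\En=\max_{n\le H}\E\,\En_{n\wedge M_\infty}$, which is finite. Fix $n\le H$ and put $\tau=n\wedge M_\infty$. Sum \eqref{eq:step} over $m<\tau$, apply Lemma~\ref{lem:chase} and then Lemma~\ref{lem:mass}, and take expectations. As $\En_0=0$ and $\sum_{m=1}^H1/m\le J$, the result is
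\begin{multline*}
\E\,\En_\tau+2\,\E\sum_{m<\tau}D_m+\frac\eps8\,\E\tau^2\\
\le C\theta J^{4d}\left(\eps\,\E\tau^2+\E\sum_{m<\tau}D_m+J\bar\En\right)+C\left(N\,\E\tau+\frac{N^2}\eps\right).
\end{multline*}
Choose $c_0$ so that $C\theta J^{4d+1}\le1/32$, and use $CN\tau\le\eps\tau^2/32+8C^2N^2/\eps$. Then
\[
\E\,\En_\tau+\frac\eps{16}\,\E\tau^2\le\frac{\bar\En}{32}+\frac{CN^2}\eps\,.
\]
Maximizing over $n$ gives $\bar\En\le CN^2/\eps$. Taking $n=H$ then gives $\E\tau^2\le CN^2/\eps^2$. \qed

\begin{proof}[Proof of Remark~\ref{rem:time}]
Given the first $i$ centres, the expected wait for the next one is $1/Q_i(A_i)$. Moreover, $\pi(A_i)/Q_i(A_i)$ is the conditional mean of $W_i(x_{i+1})$. The quantity to be bounded is therefore $\E\sum_{i<m\wedge M_\infty}W_i(x_{i+1})$. The first centre in a cell has weight at most $(1+\kappa m)\sup\pi/Q_0$. By \eqref{eq:sandwich}, for $j\ge2$ the $j$th centre in a cell $I$ has weight at most $Cmp_I/(j-1)$. Sum over $j\le m$ and over the at most $N$ cells, using $\sum_Ip_I\le C$.
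\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

Stopping early requires the last few centres to cancel the remaining error almost exactly. We show that this is unlikely. Fix an integer $k>1/\delta$ and put $j=2k^2+1$. Constants may depend on $k,d,\kappa,\pi$ and $Q_0$, but not on $\eps$ or $h$.

If $M_\infty=m$, the total variation distance between $Q_m$ and $\pi$ is at most $\eps$. For small $\eps$ and $h$, this is impossible when $m<j$. Indeed, $Q_0\ne\pi$ by Condition~\ref{cond}, and for $1\le m<j$ the ball $B(x_1,h)$ has $Q_m$-mass at least $c$ and $\pi$-mass $O(h^d)$.

Now let $j\le m\le\eps^{-1+\delta}$, and put $\eta=(m+1/\kappa)\eps\le C\eps^\delta$. By \textbf{B}1, we have $A_i=\{v_i<0\}$, where
\[
v_i=Q_0/\kappa+G_i-(i+1/\kappa)\,\pi/\Wb\,.
\]
If $M_\infty=m$, then $v_m\ge0$, and hence $\int|v_m|\le\eta$. Condition on the first $m-j$ centres. Let $\mathcal S$ be the set of continuations $y=(y_1,\dots,y_j)$ for which $\int|v_m|\le\eta$.

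We first bound the density of the continuation on $\mathcal S$. For $y\in\mathcal S$, $r\le j$ and $i=m-j+r-1$,
\[
v_i\le v_m-\phi(\cdot-y_r)+j\pi\,.
\]
On $B(y_r,h)$ we have $\phi(\cdot-y_r)-j\pi\ge ch^{-d}$ once $h$ is small. Thus $B(y_r,h)\setminus A_i$ has volume at most $C\eta h^d$, which is less than a quarter of the ball. By \textbf{B}2 and the corresponding inequality for Gaussian densities,
\[
Q_i(y_r+z)+Q_i(y_r-z)\ge cQ_i(y_r)\,,\qquad|z|\le h\,.
\]
So $Q_i\ge cQ_i(y_r)$ on at least half of the ball, and therefore $Q_i(A_i)\ge ch^dQ_i(y_r)$. The joint density of the next $j$ centres is thus at most $Ch^{-dj}$ on $\mathcal S$.

We next bound the volume of $\mathcal S$. Fix $y'\in\mathcal S$. Every $y\in\mathcal S$ satisfies
\[
\int\Big|\sum_r\phi(\cdot-y_r)-\sum_r\phi(\cdot-y'_r)\Big|\le2\eta\,.
\]
Comparing the masses of $B(y_r,h)$ shows that each $y_r$ lies within $Ch$ of one of the points $y'_1,\dots,y'_j$. Let $\vartheta_r$ be the first coordinate of $y_r/h$. Integrating against $\cos(qx^{(1)}/h)$ shows that, for $q=1,\dots,k$, the sum $\sum_r\cos(q\vartheta_r)$ lies within $2e^{q^2/2}\eta$ of a fixed number. Consequently,
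\[
h^{-dj}\,\mathrm{vol}(\mathcal S)\le C\sup_{z\in\R^k}\Prob(|Z-z|\le C\eta)\,,\qquad Z=\sum_{r=1}^j(\cos q\Theta_r)_{q\le k}\,,
\]
where the $\Theta_r$ are independent and uniform on $[0,2\pi]$.

For $\xi\in\R^k\setminus\{0\}$, let $f(\vartheta)=\sum_q\xi_q\cos q\vartheta$. Its derivative is a nonzero solution of the equation $\prod_{q\le k}(\partial^2+q^2)f'=0$, which has order $2k$. Hence $f',\dots,f^{(2k)}$ have no common zero. For curves with this finite-type property, van der Corput's estimate \citep[Chapter~VIII]{stein} gives
\[
\Big|\int_0^{2\pi}e^{if(\vartheta)}\,\rmd\vartheta\Big|\le C|\xi|^{-1/(2k)}\,.
\]
Since $j/(2k)>k$, the characteristic function of $Z$ is integrable, and $Z$ has a bounded density. We conclude that $\Prob(M_\infty=m)\le C\eta^k\le C\eps^{k\delta}$. The sum over $m$ is at most $C\eps^{k\delta-1}$, which tends to zero. \qed

\section{Proof of Corollary \ref{cor}}
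\label{app:cor}

Take $H=\lceil\eps^{-2}h^{-2d}\rceil$ and $r=(\log H)^{2/b}$. In both (i) and (ii), $\log H\asymp\log(1/\eps)$. By Condition~\ref{cond}, $\mathcal K\subset B(0,r)$ for small $\eps$.

On $B(0,r+1)$, define $\nu_0$ as follows. In case (i), let
\[
\nu_0=\sum_{0\le j<s/2}\frac{(-h^2/2)^j}{j!}\,\Delta^j\pi\,.
\]
In case (ii), let $\nu_0$ be the mixture obtained from $\pi$ by subtracting $h^2\Id$ from every covariance. Outside the ball, put $\nu_0(x)=\nu_0(\bar x)e^{-|x-\bar x|}$, where $\bar x$ is the nearest point of the ball. We claim that
\begin{equation}\label{eq:deconv}
\phi*\nu_0=(1+o(\eps))\,\pi\qquad\text{uniformly on }B(0,r)\,.
\end{equation}

In case (i), the derivatives of $\pi$ up to order $s$ are bounded on $B(0,r+1)$ by $\Lambda\pi$, where $\Lambda=Cr^C$. Thus $\nu_0=(1+o(1))\pi$ on that ball, and $\log\nu_0$ is $C\Lambda$-Lipschitz on $\R^d$. In the convolution, expand $\Delta^j\pi$ by Taylor's formula with a remainder of order $s-2j$. Odd terms integrate to zero. The even terms of order below $h^s$ are those of the formal product $e^{h^2\Delta/2}e^{-h^2\Delta/2}\pi$, and so they sum to $\pi$. The remainders are $O(h^s\Lambda)\pi$, and displacements longer than $1$ contribute $O(e^{-c/h^2})\pi$. Since $as>1$, this proves \eqref{eq:deconv}.

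In case (ii), $\log\nu_0$ is $Cr$-Lipschitz. The only error comes from the modification outside $B(0,r+1)$, and it is $O(e^{-c/h^2})$ on $B(0,r)$. There $\pi\ge e^{-Cr^2}$, so \eqref{eq:deconv} follows from the choice of $a$.

In both cases $\phi*\nu_0\le2\nu_0$, and the mass of $\nu_0$ outside $B(0,r)$ is $o(\eps)$. Hence $\int\nu_0=\int\phi*\nu_0\le1+o(\eps)$. Let $\nu_1$ be the probability density proportional to $(1+|x|/r)^{-d-1}$, and set
\[
\nu=(1+\eps/8)\,\nu_0+(\eps/8)\,\nu_1\,.
\]
For small $\eps$, we have $\int\nu\le1+\eps/2$, and $\phi*\nu\ge\pi$ on $B(0,r)$ by \eqref{eq:deconv}. Outside this ball,
\[
\pi(x)\le Ce^{-|x|^b}\le\eps\,\nu_1(x)/16\le\phi*\nu(x)\,.
\]
This verifies \textbf{A}1. The Lipschitz bounds above and the choice of $h$ give \textbf{A}2, and \textbf{A}3 holds with $N=C(r/h)^d$.

Since $(N/\eps)\log H<H$ for small $\eps$, Theorem~\ref{thm:upper} and Markov's inequality yield
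\[
\Prob\{M_\infty>(N/\eps)\log H\}\le C_0(\log H)^{-2}\,.
\]
This proves (i) and (ii).

In case (iii), statement (i) holds for every $a>0$. Let $a=a(\eps)$ decrease to zero slowly enough that $h=\eps^{a(\eps)}\to0$ and $\Prob(M_\infty\le\eps^{-1-2a(\eps)d})\to1$. Theorem~\ref{thm:lower} supplies the matching lower bound. \qed

\section{Proof of Theorem \ref{thm:cap}}
\label{app:cap}

Constants may now depend on all the fixed parameters. For finite signed measures, put $\langle\mu,\mu'\rangle=\int\phi*\mu\,\rmd\mu'$. This is an inner product, because the Fourier transform of $\phi$ is positive. Write $\|\cdot\|$ for its norm.

\subsection{The obstacle problem}
On positive measures supported by $B(0,r)$, the functional $\|\mu\|^2-2\int\pi\,\rmd\mu$ is weakly continuous and tends to infinity with the total mass. It therefore has a minimizer $\sigma_r$. Adding a small point mass shows that $\phi*\sigma_r\ge\pi$ on the ball. Rescaling $\sigma_r$ shows that $\|\sigma_r\|^2=\int\pi\,\rmd\sigma_r$. Thus $\phi*\sigma_r=\pi$ on the support of $\sigma_r$, and so $\sigma_r(I)\le C\sup_I\pi$ for every cell.

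These bounds are summable over the cells. A subsequence of $\sigma_r$ therefore converges weakly, as $r\to\infty$, to a finite measure $\sigma$. It satisfies $\phi*\sigma\ge\pi$ and $\|\sigma\|^2=\int\pi\,\rmd\sigma$, which is \eqref{eq:obstacle}. If $\sigma'$ is another solution, then $\langle\sigma,\sigma'\rangle$ is at least $\|\sigma\|^2$ and at least $\|\sigma'\|^2$. Hence $\|\sigma-\sigma'\|=0$.

\subsection{Convergence}
Let $\mu_m=\sum_{i\le m}\beta_i\delta_{x_i}$ and $\bar\mu_m=\mu_m/S_m$. All estimates below are uniform over the runs that reach the increment in question. By \eqref{eq:radius} and \eqref{eq:pack},
\begin{equation}\label{eq:tight}
\bar\mu_m\{|x|>r\}\le C\sum_{I\not\subset B(0,r)}\sup_I\pi+o(1)\,.
\end{equation}
So the measures $\bar\mu_m$ are tight, and $Q_m$ is bounded below on each compact set, uniformly in $m$. Also $Q_m=\phi*\bar\mu_m+O(1/m)$ uniformly on $\R^d$, and the functions $\phi*\bar\mu_m$ share a Lipschitz constant.

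Put $q_m=1/W_m(x_{m+1})<1/\Wb$. We claim that
\begin{equation}\label{eq:top}
q_m\pi\le\phi*\bar\mu_m+o(1)\qquad\text{uniformly on }\R^d\,.
\end{equation}
Suppose that, for some $\eta>0$ and arbitrarily large $m$, there is a point $y$ with $q_m\pi(y)>\phi*\bar\mu_m(y)+\eta$. Then $y$ lies in the compact set $\{\pi\ge\Wb\eta\}$. By uniform continuity, $q_m\pi>Q_m$ on a ball of fixed radius around $y$. On this ball $W_m>W_m(x_{m+1})$, and its $Q_m$-mass is bounded below. This contradicts $\alpha_m\to0$.

Let $s_m=\langle\mu_m,\sigma\rangle/\|\sigma\|^2\ge0$, so that $s_m\sigma$ is the multiple of $\sigma$ nearest to $\mu_m$. Integrating \eqref{eq:top} against $\sigma$ gives $S_mq_m\le s_m+o(m)$. Since $\pi\le\phi*\sigma$,
\[
G_m(x_{m+1})=S_mq_m\,\pi(x_{m+1})+O(1)\le s_m\,\phi*\sigma(x_{m+1})+o(m)\,.
\]
Consequently,
\begin{align*}
\|\mu_{m+1}-s_{m+1}\sigma\|^2&\le\|\mu_m-s_m\sigma+\beta_{m+1}\delta_{x_{m+1}}\|^2\\
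&\le\|\mu_m-s_m\sigma\|^2+o(m)\,.
\end{align*}
Summation gives $\|\mu_m-s_m\sigma\|=o(m)$. Every weak limit point of $\bar\mu_m$ is therefore a probability measure proportional to $\sigma$, and so equals $\sigma/W_c$. This remains true if a different run is used for each $m$. Thus $Q_m\to(\phi*\sigma)/W_c$ uniformly on compact sets and uniformly over runs. Scheff\'e's lemma and \eqref{eq:obstacle} give (i).

\subsection{The two regimes}
Let $\Wb>W_c$. By \eqref{eq:tight}, there is a ball $B$ with $\bar\mu_m(B)\ge1/2$ for all large $m$. By the convergence just proved, there is a deterministic $m_1$ such that $W_m<\Wb$ on $B$ for $m\ge m_1$. No further centre can then fall in $B$. Every sufficiently large $m$ that is reached therefore satisfies $m\le S_m\le2\Gamma m_1$, which proves (ii).

Let $\Wb<W_c$, and fix $y$ in the support of $\sigma$. Then $W_m(y)\to W_c$ uniformly over runs. Hence $y\in A_m$ for all $m$ beyond a deterministic $m_0$, and from there on a further increment always occurs almost surely. This proves (iii). \qed

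\end{document}
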